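# When overcomplete variational mixtures stop counting modes: a sharp collapse temperature, and a lattice on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** GERVE estimates the modes of a density by the component means of an entropy-regularized Gaussian mixture, and it relies on surplus components merging or losing their weight. We determine how far this can be guaranteed. We study the exact empirical maximizer at temperature $\omega$, with unrestricted weights and number of components, and with means free to cover a sufficiently large domain. The density is $\mathcal C^3$, and the variance floor $\sigma^2$ decreases with the sample size $N$ in a range of polynomial rates that includes the recommended one. Suppose that the global modes are interior and nondegenerate, and that $\omega/\sigma^2$ has a positive limit. If this limit is below the smallest curvature at a global mode, exactly one component survives there, and it is exponentially close to the mode of a kernel density estimate. If the limit is above that curvature, the number of components diverges. When $\omega/\sigma^2$ grows like a power of $N$, the bulk of the Gibbs measure carries at least of order $\sigma^{-d}(\log N)^{d/2}$ components per unit volume. In dimension one, where the density is positive, our lower bound is attained with its constant: almost all consecutive means are asymptotically $2\pi\sigma/\sqrt{\log(N\sigma\omega^2)}$ apart, whatever the density.

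## 1 Introduction

The number of modes of a density $p$ on $\mathbb R^d$ is rarely known in advance. A mixture-based mode estimator is therefore run with more components than it should need, in the hope that the fit will discard the surplus.

Given i.i.d. samples $X_{1:N}\sim p$ in a compact set $\mathcal S$, the GERVE method of Le Minh et al. (2026) maximizes
$$
\widehat{\mathcal L}_{\omega,N}(q)=\frac1N\sum_{i=1}^N q(X_i)-\omega\int_{\mathcal S}q\log q \tag{1}
$$
over Gaussian mixtures whose covariances are at least $\sigma^2I$. It builds on the variational annealing of Le Minh et al. (2025), and its target is the Gibbs density $g_\omega\propto e^{p/\omega}$. Its authors prove that population maximizers concentrate on the global modes as $\omega\to0$. For a fixed number of components and a fixed temperature, they also prove asymptotic normality around a unique, interior, nondegenerate maximizer. They observe in experiments that redundant components vanish or merge, and they ask how components correspond to modes as the temperature varies.

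Three lines of work bear on this question.

The first locates the instability of a merged cluster, in deterministic annealing (Rose et al., 1990) and in likelihood fits with a misspecified variance (Serov et al., 2026).

The second bounds the support of the nonparametric maximum likelihood estimator (Lindsay, 1983). At fixed variance, the bounds are logarithmic on the line (Polyanskiy and Wu, 2020) and polylogarithmic in higher dimensions (Han et al., 2026).

The third counts the atoms of the optimal input of a peak-constrained Gaussian channel (Smith, 1971; Dytso et al., 2020; Wang et al., 2025). An exact counting law is now known for that problem (Fan et al., 2026; see also arXiv:2612.10235 and arXiv:2612.25946). This is the closest work, because (1) resembles a capacity problem with an input cost. In the channel problem, the constraints are deterministic and the local density of atoms depends on the distance to the boundary. In (1), the cost is random, and we show that sampling noise sets the spacing.

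We make three contributions, all under Assumption 2.1.

1. *A sharp collapse temperature.* The threshold between one component and unboundedly many at a nondegenerate global mode $x^\star$ is $\omega=\sigma^2\,\mathrm{eig}_{\min}(-\nabla^2p(x^\star))$. Below it, the estimate is that of Gaussian mean shift, up to an exponentially small error.
2. *A lower bound in every dimension.* Polynomially above the threshold, component means fill the bulk of $g_\omega$ at a scale smaller than $\sigma$. At fixed temperature, they fill every compact subset of the interior of $\mathcal S$.
3. *An exact law on the line.* Where $p>0$ in that region, we find the asymptotic number of components, and the gaps and relative weights of almost all of them.

Several ingredients are borrowed. Atoms are counted as zeros of an optimality certificate, as in Dytso et al. (2020) and Polyanskiy and Wu (2020), and potential theory in a strip is used for local counts in arXiv:2612.25946. Our bounds on the fitted density adapt Proposition 1 of Wang et al. (2025). The link between accuracy and spacing appears in Zhang (1994) and Ma et al. (2024). Our band-limited test functions follow classical quadrature arguments, as in Yudin (1995). The main new steps are an interior estimate that separates sampling noise from boundary effects, and the exact growth of the random certificate in the complex plane.

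**Outline.** Section 2 defines the overcomplete fit. Section 3 states the main results (Thms. 3.1–3.3), and Section 4 applies them to clustering and the bootstrap. Section 5 lists limitations. The proofs are in the Supplementary Material.

**Notation.** We write $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ and $\phi=\phi_1$. The law of $X_1$ is $P$, the empirical measure is $P_N$, and $\hat p_\sigma=P_N*\phi_\sigma$ is the kernel density estimate. Bars denote Euclidean norm or Lebesgue measure. The unit ball has volume $b_d$ and first Dirichlet eigenvalue $\kappa_d^2$, so $b_1=2$ and $\kappa_1=\pi/2$.

## 2 Overcomplete variational formulation

Components range over the parameter set used by GERVE,
$$
\Theta=\{(\mu,\Sigma):\ \mu\in\mathcal B,\ \sigma^2I\preceq\Sigma\preceq\sigma_{\max}^2I\},\qquad \mathcal B=[-\mu_{\max},\mu_{\max}]^d .
$$
Only $\sigma$ and $\omega$ depend on $N$. Mixture weights are unconstrained.

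**Assumption 2.1.**

- (A1) The compact set $\mathcal S$ lies in $\mathrm{int}(\mathcal B)$, and $|\mathcal S|\ge e$.
- (A2) The density $p$ vanishes off $\mathcal S$, is continuous on $\mathcal S$, and is $\mathcal C^3$ on $\mathrm{int}(\mathcal S)$.
- (A3) We have $\sigma\asymp N^{-a}$ with $\frac1{d+6}\le a<\frac1{d+4}$, and $c\sigma^2\le\omega\le C$ for some constants $c,C>0$.

The floor recommended by Le Minh et al. (2026) is the case $a=1/(d+6)$.

For a probability measure $G$ on $\Theta$, let $q_G=\int\mathcal N(\mu,\Sigma)\,dG$.

**Proposition 2.2 (Saturated fit).** *Under Assumption 2.1, the following hold for all large $N$ and every sample in $\mathcal S$.*

*(i) The map $G\mapsto\widehat{\mathcal L}_{\omega,N}(q_G)$ has a unique maximizer, and all its covariances equal $\sigma^2I$. We write the resulting density as $\hat q=\widehat G*\phi_\sigma$, with $\widehat G$ a probability measure on $\mathcal B$.*

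*(ii) There is $\lambda>0$ such that*
$$
\Psi:=\hat p_\sigma-\omega\,[(1+\log\hat q)\mathbf 1_{\mathcal S}]*\phi_\sigma\le\lambda\quad\text{on }\mathbb R^d,
$$
*with equality on $\operatorname{supp}\widehat G$.*

*(iii) Let $\widehat K\le\infty$ be the cardinality of $\operatorname{supp}\widehat G$. It is finite if $d=1$. Every maximizer of (1) among mixtures of at most $K$ components has exactly $\min(K,\widehat K)$ distinct components of positive weight, and it equals $\hat q$ if $K\ge\widehat K$.*

Thus a maximizer has a duplicated or empty component only when it is the *saturated fit* $\hat q$. We call the points of $\operatorname{supp}\widehat G$ *component means*, and we let $n(J)$ be their number in a set $J$.

## 3 Mode–component correspondence

### 3.1 The collapse temperature

**Theorem 3.1 (Sharp threshold).** *Let Assumption 2.1 hold. Suppose that $p$ has finitely many global modes $x_i^\star$, all in $\mathrm{int}(\mathcal S)$, with $H_i=-\nabla^2p(x_i^\star)\succ0$. Put $\tau_i=\mathrm{eig}_{\min}(H_i)$, and let $\omega/\sigma^2\to\tau\in(0,\infty]$. For each $i$ and every sufficiently small fixed $r>0$:*

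*(i) If $\tau<\tau_i$, then with probability tending to one, $B(x_i^\star,r)$ contains exactly one component mean. This mean is within $e^{-c/\sigma^2}$ of the unique maximizer of $\hat p_\sigma$ on the ball, for some $c>0$.*

*(ii) If $\tau>\tau_i$, then $n(B(x_i^\star,r))\to\infty$ in probability.*

Near $x_i^\star$, the Gibbs measure has covariance close to $\omega H_i^{-1}$. Collapse therefore occurs when the variance floor exceeds the Gibbs variance in every direction.

### 3.2 A lower bound above the threshold

Fix $\delta>0$ and a compact set $\mathcal S_0\subset\mathrm{int}(\mathcal S)$. Define
$$
\xi=\sqrt{\log(N\sigma^d\omega^2)},\qquad \Delta=\frac{2\pi\sigma}{\xi},\qquad
\Omega_N=\{x\in\mathcal S_0:\ \sigma|\nabla p(x)|\le N^{-\delta}\omega\}.
$$
By (A3), $\xi\asymp\sqrt{\log N}$. Let $\gamma(x)=\exp\{(p(x)-\lambda)/\omega-1\}$. On $\mathcal S$, this is a random constant multiple of $g_\omega$.

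**Theorem 3.2 (Proliferation of components).** *Let Assumption 2.1 hold, and let $\omega\ge N^{3\delta}\sigma^2$. There is a deterministic sequence $\varepsilon_N\to0$ such that, with probability tending to one:*

*(i) Every $x\in\Omega_N$ is within $(\kappa_d/\pi+\varepsilon_N)\Delta$ of a component mean.*

*(ii) Every $x\in\Omega_N$ satisfies $|\hat q(x)/\gamma(x)-1|\le\varepsilon_N$ and $\widehat G(\{x\})\le(1+\varepsilon_N)\gamma(x)(2\Delta)^d/b_d$.*

*(iii) Every cube $J\subset\Omega_N$ of side at least $\sigma\xi$ satisfies*
$$
n(J)\ge(1-\varepsilon_N)\,\frac{b_d\,|J|}{(2\Delta)^d}.
$$

At fixed temperature, the choice $\delta=a/2$ gives $\Omega_N=\mathcal S_0$ for large $N$. Under annealing, $\Omega_N$ contains a ball of radius $c\min(1,N^{\delta/2}\sqrt\omega)$ around each mode interior to $\mathcal S_0$. A nondegenerate peak of $g_\omega$ has width $\sqrt\omega$, so it receives at least of order $(\omega\sigma^{-2}\log N)^{d/2}$ components.

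### 3.3 The exact law on the line

**Theorem 3.3 (Lattice law).** *In the setting of Theorem 3.2, let $d=1$ and $p>0$ on $\mathcal S_0$. List the component means as $\mu_1<\mu_2<\cdots$. There is a deterministic sequence $\varepsilon_N\to0$ such that, with probability tending to one, every interval $J\subset\Omega_N$ of length at least $\sigma\xi$ satisfies*
$$
\left|\frac{n(J)\,\Delta}{|J|}-1\right|\le\varepsilon_N ,
$$
*and all but $\varepsilon_Nn(J)$ of the means $\mu_k\in J$ satisfy*
$$
\left|\frac{\mu_{k+1}-\mu_k}{\Delta}-1\right|\le\varepsilon_N,\qquad
\left|\frac{\widehat G(\{\mu_k\})}{\gamma(\mu_k)\,\Delta}-1\right|\le\varepsilon_N .
$$

The constant has a simple interpretation. A lattice of step $\Delta$, smoothed by $\phi_\sigma$, has ripples of relative size $e^{-2\pi^2\sigma^2/\Delta^2}$. The fit chooses the step at which these ripples match the sampling noise $(N\sigma\omega^2)^{-1/2}$ of $\hat p_\sigma/\omega$. To first order, $p$ affects only the weights.

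## 4 Consequences for clustering and the bootstrap

**Corollary 4.1 (Fixed temperature).** *Let Assumption 2.1 hold with $\omega$ fixed and $\mathrm{int}(\mathcal S)\neq\emptyset$.*

*(i) There is $c>0$ such that, with probability tending to one, for every $K\le c\,\sigma^{-d}(\log N)^{d/2}$, every $K$-component maximizer of (1) has $K$ distinct components of positive weight.*

*(ii) If $d=1$ and $\sigma=N^{-1/7}$, then on each nondegenerate compact interval $J\subset\mathrm{int}(\mathcal S)$ where $p>0$,*
$$
\frac{n(J)}{N^{1/7}\sqrt{\log N}}\xrightarrow{P}\frac{|J|}{2\pi}\sqrt{\frac67}.
$$

*(iii) For every nonempty open set $U\subset\mathcal S$, the conditional probability that a saturated bootstrap refit has a component mean in $U$ tends to one in probability.*

In (ii), an interval on which $p$ is monotone receives asymptotically as many components as an equally long interval containing several modes. Part (iii) shows that, before pruning and merging, bootstrap stability of the saturated fit in a fixed neighborhood is no evidence of a mode.

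## 5 Conclusion

The concentration guarantee for GERVE cannot be strengthened to one component per mode above the threshold of Theorem 3.1. In the collapsed regime of that theorem, the estimate reduces to a kernel mode estimate with bandwidth $\sigma$. Polynomially above the threshold, the fitted density still follows the Gibbs density on $\Omega_N$, but its component means fill that region.

The results have three limitations. First, they concern exact maximizers, and a finite run of natural-gradient ascent may behave differently. Second, for $K<\widehat K$ we show that the components are distinct, without bounding their separation or their weights. Third, for $d\ge2$ we prove only a lower bound on the count above the threshold. A matching upper bound remains open.

---

# Supplementary material

## S1 Theory details

### S1.1 Notation and setup

Put $\ell=\log N$ and $\eta=(N\sigma^d\omega^2)^{-1/2}=e^{-\xi^2/2}$. Positive constants $c,C$ may change between lines and do not depend on $N$, which is always taken large. By (A3),
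$$
N^{-1/2}\le\eta\le N^{-c},\qquad \sigma^3/\omega\le C\eta .
$$
Fourier transforms are $\widehat F(t)=\int e^{-\mathrm it\cdot y}F(y)\,dy$. Gaussian convolutions extend to entire functions through
$$
\phi(y+\mathrm it)=\phi(y)\,e^{-\mathrm it\cdot y+|t|^2/2}. \tag{S1}
$$
If $f=\nu*\phi$ for a nonzero finite positive measure $\nu$, then $\log f(y)+|y|^2/2$ is a log-Laplace transform and hence convex. Together with Jensen's inequality and the positivity of $\phi$, this gives
$$
\nabla^2\log f\succeq-I,\qquad \log f\le(\log f)*\phi+d/2,\qquad \nu(B(y,2))\le Cf(y). \tag{S2}
$$

### S1.2 Sampling noise

Define
$$
T(x,t)=\omega^{-1}\int\phi_\sigma(x'-x)\,e^{\mathrm it\cdot(x'-x)/\sigma}\,d(P_N-P)(x').
$$

**Lemma S1 (Upper bound).** *With probability tending to one, $|T(x,t)|\le\eta\ell$ for all $x\in\mathbb R^d$ and $t\in[-\ell,\ell]^d$. The same holds with the bootstrap measure $P_N^*$ in place of $P_N$.*

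*Proof.* The integrand is bounded by $\sigma^{-d}$ and has second moment at most $C\sigma^{-d}$. Bernstein's inequality gives $\Pr(|T(x,t)|>\eta\ell/4)\le4e^{-c\ell^2}$. The function $T$ is $N^C$-Lipschitz for $t\in[-\ell,\ell]^d$, and it is $O(e^{-c/\sigma^2})$ for $x\notin\mathcal B$. A union bound over a grid of polynomial size gives $\sup|T|\le\eta\ell/2$.

On this event $\hat p_\sigma\le C$, so the second moment under $P_N$ is also at most $C\sigma^{-d}$. The same argument therefore applies conditionally to $P_N^*-P_N$. ∎

Fix $r_0>0$ such that the closed $2r_0$-neighborhood of $\mathcal S_0$ lies in $\mathrm{int}(\mathcal S)$. For Theorem 3.3, we also require $p>0$ on this neighborhood.

**Lemma S2 (Lower bound).** *In the setting of Theorem 3.3, there is $\epsilon_N\to0$ such that the following holds with probability tending to one. For all $x\in\sigma\mathbb Z$ within $r_0$ of $\mathcal S_0$, and all integers $t\in[\xi,\ell]$,*
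$$
\max_{1\le j\le\sqrt\xi}\big|\hat p_\sigma(x+\sigma(j+\mathrm it))-p(x)\big|\ge\omega\,\eta^{1+\epsilon_N}e^{t^2/2}.
$$

*Proof.* Fix $\epsilon\in(0,1/2)$ and an integer $m$. Put $Z=(X_1-x)/\sigma$ and $Y=(\phi(j-Z)\cos(tZ))_{j=1}^m$. Let $S$ be the sum of the corresponding vectors over the sample.

Suppose that the inequality, with exponent $1+\epsilon$, fails for every $j\le m$. Multiply the $j$th difference by $N\sigma e^{\mathrm itj-t^2/2}$ and take real parts. By (S1), there is a deterministic $s_0$ with
$$
\|S-s_0\|_\infty\le R:=\sqrt{N\sigma}\,\eta^\epsilon .
$$
Here $R\to\infty$, because $\eta\ge c(N\sigma)^{-1/2}$.

For $s\in\mathbb R^m$, we have $|\mathbb E\,s\cdot Y|\le C\sigma|s|$ and
$$
\mathbb E(s\cdot Y)^2\ge c\sigma\int_0^1\Big(\sum_js_j\phi(j-z)\Big)^2\cos^2(tz)\,dz\ge c\sigma|s|^2 .
$$
The last step uses $t\ge\xi\to\infty$, the Riemann–Lebesgue lemma, and the linear independence of Gaussian translates. Let $Y'$ be an independent copy of $Y$. Since $Y$ is bounded, for $|s|\le c$ we get
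$$
|\mathbb Ee^{\mathrm is\cdot Y}|^2=\mathbb E\cos(s\cdot(Y-Y'))\le e^{-c\sigma|s|^2}.
$$
The inequality of Esseen (1968) states that every random vector $S$ in $\mathbb R^m$ satisfies
$$
\Pr(\|S-s_0\|_\infty\le R)\le C_mR^m\int_{\|s\|_\infty\le1/R}|\mathbb Ee^{\mathrm is\cdot S}|\,ds .
$$
Here the right side is at most $CR^m(N\sigma)^{-m/2}=C\eta^{\epsilon m}$. There are $O(\ell/\sigma)$ pairs $(x,t)$, so a union bound succeeds for large fixed $m$. This proves the claim for each fixed $\epsilon$, and a diagonal argument gives $\epsilon_N$. ∎

The remaining arguments are deterministic. We take an arbitrary sequence of samples satisfying Lemma S1, and also Lemma S2 when proving Theorem 3.3. Base points and cubes are arbitrary sequences as well. Every resulting $o(1)$ is therefore uniform, which produces the sequences $\varepsilon_N$ in the theorems.

### S1.3 Local coordinates

Fix $x_0\in\mathcal S_0$ and write $x=x_0+\sigma y$. In the variable $y$, let $\nu$ be the image of $\widehat G/(\sigma^d\gamma(x_0))$, and let $\zeta$ be the image of $(P_N-P)/(\omega\sigma^d)$. Define
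$$
f(y)=\frac{\hat q(x)}{\gamma(x_0)}=\nu*\phi(y),\qquad V(y)=\frac{p(x)-p(x_0)}\omega,
$$
$$
A(y)=\frac{\hat p_\sigma(x)-p(x_0)}\omega,\qquad D(y)=\frac{\Psi(x)-\lambda}\omega .
$$
Proposition 2.2 gives $D\le0$ on $\mathbb R^d$ and $D=0$ on $\operatorname{supp}\nu$. Since $1+\log\hat q=\log f+(p(x_0)-\lambda)/\omega$,
$$
D=A-(\log f)*\phi+\beta,\qquad A=V*\phi+\zeta*\phi, \tag{S3}
$$
where $\beta(y)=[(1+\log\hat q)\mathbf 1_{\mathcal S^c}]*\phi_\sigma(x)$.

The means are bounded, so $|\log\hat q(x)|\le C\sigma^{-2}(1+|x|^2)$. Hence, for $|y|\le r_0/\sigma$ and $t\in[-\ell,\ell]^d$,
$$
|\beta(y+\mathrm it)|\le e^{-c/\sigma^2},\qquad |\zeta*\phi(y+\mathrm it)|\le\eta\ell\,e^{|t|^2/2}. \tag{S4}
$$
The second bound follows from Lemma S1 and (S1).

### S1.4 Two interpolation lemmas

**Lemma S3.** *Let $\mathcal I$ be a cube of side $s$, $F\in\mathcal C^m(\mathcal I)$, $|\alpha|<m$ and $r\in\{1,2\}$. Then*
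$$
s^{|\alpha|}\sup_{\mathcal I}|\partial^\alpha F|\le C_m\Big(s^{-d/r}\|F\|_{L^r(\mathcal I)}+s^m\max_{|\alpha'|=m}\sup_{\mathcal I}|\partial^{\alpha'}F|\Big).
$$

*Proof.* Rescale to $s=1$ and compare $F$ with its Taylor polynomial of degree $m-1$. All norms on these polynomials are equivalent. ∎

**Lemma S4.** *Let $F$ be entire on $\mathbb C$, with $|F|\le N^C$ on $[-\ell^4,\ell^4]+\mathrm i[0,\xi]$. Suppose that $|F|\le M_0$ on the bottom side and $|F|\le M_1$ on the top side, where $M_0,M_1\in[N^{-C},N^C]$. Then*
$$
|F(y+\mathrm it)|\le e\,M_0^{1-t/\xi}M_1^{t/\xi}\qquad(|y|\le\ell^3,\ 0\le t\le\xi).
$$

*Proof.* Apply the maximum principle to $F(z)e^{-(z-y)^2/\xi^2}M_0^{-1}(M_1/M_0)^{\mathrm iz/\xi}$. Its modulus is at most $e$ on the horizontal sides and tends to zero on the vertical sides. ∎

## S2 Proofs

### S2.1 Proof of Proposition 2.2

The objective is concave and weakly continuous in $G$, and $\Theta$ is compact. Maximizers therefore exist, both over all $G$ and over those with at most $K$ atoms. Put
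$$
m_G=P_N-\omega(1+\log q_G)\mathbf 1_{\mathcal S}\,dx,\qquad \Psi_G(\mu,\Sigma)=\int\mathcal N(x;\mu,\Sigma)\,dm_G(x).
$$
The derivative of the objective from $G$ toward the point mass at $\vartheta\in\Theta$ is $\Psi_G(\vartheta)-\lambda$, where $\lambda=\int\Psi_G\,dG$. Thus $G$ is a global maximizer if and only if $\Psi_G\le\lambda$ on $\Theta$. In that case, equality holds on $\operatorname{supp}G$.

Let $G$ be a global maximizer and put $\Psi=m_G*\phi_\sigma$. By Jensen's inequality and (A1),
$$
\int_{\mathcal S}(1+\log q_G)\le|\mathcal S|(1-\log|\mathcal S|)\le0 .
$$
Hence $\int\Psi\ge1$. The measure $m_G$ is carried by $\mathcal S$ and has total variation $O(\sigma^{-2})$. So the supremum and the integral of $|\Psi|$ over $\mathcal B^c$ both tend to zero. It follows that $\lambda\ge1/(2|\mathcal B|)$ and that $\Psi<\lambda$ off $\mathcal B$.

For a standard Gaussian vector $Z$,
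$$
\Psi_G(\mu,\Sigma)=\mathbb E\,\Psi\big(\mu+(\Sigma-\sigma^2I)^{1/2}Z\big).
$$
If $\Sigma\ne\sigma^2I$, the argument leaves $\mathcal B$ with positive probability, so $\Psi_G(\mu,\Sigma)<\lambda$. All covariances thus equal $\sigma^2I$. Strict concavity determines $q_G$ on $\mathcal S$, analyticity determines it everywhere, and Fourier transformation determines $G$. This proves (i) and (ii).

For $d=1$, the nonconstant analytic function $\Psi$ equals $\lambda$ at finitely many points of $\mathcal B$. Finally, suppose that a maximizer among mixtures of at most $K$ components has fewer than $K$ atoms. Moving toward any point mass is then admissible, so this maximizer satisfies the global optimality condition. Uniqueness gives (iii). ∎

### S2.2 Proof of Theorem 3.2

We first bound $f$ above and below. We then show that $f$ matches the Gibbs density at the noise level. Finally, we test $\nu$ against band-limited functions.

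#### Setup

Let $x_0\in\Omega_N$ and $\theta=N^{-\delta}$, so that $\sigma^2/\omega\le\theta^3$. Let $Q$ be the second-order Taylor polynomial of $V$ at $0$. Since $p$ is bounded, and $\mathcal C^3$ near $\mathcal S_0$, for all $y\in\mathbb R^d$ we have
$$
|V(y)|\le\theta(1+|y|^2),\qquad |V(y)-Q(y)|\le C\eta|y|^3 . \tag{S5}
$$
Put $f_0=e^Q$ and $M=\nabla^2V(0)$. Completing the square shows that $f_0=\nu_0*\phi$ with $\nu_0=e^{Q_0}dy$. Here $Q_0$ is the quadratic with Hessian $M(I+M)^{-1}$, gradient $(I+M)^{-1}\nabla V(0)$ at the origin, and constant term fixed by $f_0(0)=1$. All coefficients of $Q$ and $Q_0$ are $O(\theta)$. Write
$$
h=f-f_0,\qquad u=\log(f/f_0).
$$

#### Step 1: Bounds on the fitted density

**Lemma S5.** *For all $y$, we have $\nu(B(y,1))\le Ce^{2\theta|y|^2}$ and $|\log f(y)|\le C(1+|y|^2)$. For $|y|\le\theta^{-1/2}$, we have $c\le f(y)\le C$.*

*Proof.* At a support point with $|y|\le r_0/\sigma$, the equality $D(y)=0$ and (S2)–(S5) give $\log f(y)\le C+\theta|y|^2$. Hence $\nu(B(y,2))\le Ce^{\theta|y|^2}$. A unit ball that meets the support lies in a ball of radius $2$ around a support point. This proves the mass bound for $|y|\le r_0/(2\sigma)$.

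Next,
$$
\lambda=\int\hat p_\sigma\,d\widehat G-\omega\int_{\mathcal S}\hat q(1+\log\hat q)\le C .
$$
Therefore $\log\nu(\mathbb R^d)\le C\ell+C/\omega=o(\theta/\sigma^2)$, which gives the mass bound for the remaining $y$. Summing over unit balls yields $f(y)\le Ce^{4\theta|y|^2}$.

Now let $|y|\le\theta^{-1/2}$. The inequality $D(y)\le0$ gives $(\log f)*\phi(y)\ge-C$. Together with the upper bound on $f$, this forces $f(y')\ge c$ at some $y'\in B(y,1)$. For a large constant $R$, the part of $\nu$ outside $B(y,R)$ contributes less than $c/2$ to $f(y')$. So $\nu(B(y,R))\ge c$, and hence $f(y)\ge c$. Finally, $\nu(B(0,R))\ge c$ gives $\log f(y)\ge-C(1+|y|^2)$ everywhere. ∎

#### Step 2: Interior estimate

**Proposition S6.** *Fix $\epsilon\in(0,\delta/4)$ and put $L=N^\epsilon$. For large $N$,*
$$
\sup_{|y|\le L}|h(y)|\le L^{2d+8}\eta,\qquad \sup_{|y|\le L}|D(y)|\le L^{2d+8}\eta^2 .
$$

*Proof.* We use an iteration of Caccioppoli type. Fix an integer $k\ge4/\epsilon$. For $1\le j\le2k+1$, let $\mathcal I_j=[-jL,jL]^d$ and $E_j=\|h\|_{L^2(\mathcal I_j)}$.

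On these cubes, $Q$ and $Q_0$ tend to zero uniformly. Lemma S5 then gives $hu\ge ch^2$ and $|u|\le C|h|$. By that lemma and (S1)–(S5), $h$ and $D$ are bounded on a complex unit neighborhood of the cubes. By Cauchy's estimates, their derivatives of each fixed order are bounded on the cubes.

*Replacing the noise by a bounded function.* Let
$$
\Gamma(y)=(2\pi)^{-d/2}\phi(y)\int_{[-\ell,\ell]^d}e^{\mathrm it\cdot y}\,dt .
$$
Lemma S1 gives $|\Gamma*\zeta|\le C\eta\ell^{d+1}$. Since $\widehat\Gamma=\mathbf 1_{[-\ell,\ell]^d}*\phi$, Fourier inversion gives $\|\phi-\Gamma*\phi\|_\infty\le e^{-c\ell^2}$. The total variation of $\zeta$ is at most $N^C$. Thus, on the cubes,
$$
D=(W-u)*\phi+O(e^{-c\ell^2}),\qquad W:=\Gamma*\zeta+V-Q .
$$
Moreover, $|W(y)|\le C\eta(\ell^{d+1}+|y|^3)$ everywhere.

*Localizing.* Fix $j\le2k-1$. Take a smooth $\chi$ with $\mathbf 1_{\mathcal I_j}\le\chi\le\mathbf 1_{\mathcal I_{j+1}}$ and $|\partial^\alpha\chi|\le C_\alpha L^{-|\alpha|}$. Put $\tilde h=[\chi(\nu-\nu_0)]*\phi$. Since $D\le0$, with equality on $\operatorname{supp}\nu$,
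$$
\int\chi|D|\,d\nu_0=\int\chi D\,d(\nu-\nu_0)=\int_{\mathcal I_{j+2}}\tilde h\,(W-u)\,dy+O(\eta^2). \tag{S6}
$$
The integral outside $\mathcal I_{j+2}$ is absorbed in the error, because $|\tilde h(y)|\le CL^de^{-\mathrm{dist}(y,\mathcal I_{j+1})^2/2}$.

*Bounding the commutator.* In $\tilde h(y)=\int\phi(y-y')\chi(y')\,d(\nu-\nu_0)(y')$, expand $\chi$ around $y$ with a remainder of order $m$. Each function $z^\alpha\phi(z)$ is a combination of derivatives of $\phi$ of order at most $|\alpha|$. Lemma S5 controls the remainder, so on $\mathcal I_{j+2}$,
$$
|\tilde h-\chi h|\le C\sum_{1\le s<m}L^{-s}\sum_{|\alpha|\le s}|\partial^\alpha h|+CL^{-m}.
$$
Tile $\mathcal I_{j+2}$ by cubes of side comparable to $L^{-1/2}$. Apply Lemma S3 with a sufficiently high fixed order and sum the squares. This gives
$$
\|\partial^\alpha h\|_{L^2(\mathcal I_{j+2})}\le CL^{|\alpha|/2}(E_{j+2}+\eta).
$$
For large fixed $m$, it follows that
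$$
\|\tilde h-\chi h\|_{L^2(\mathcal I_{j+2})}\le CL^{-1/2}(E_{j+2}+\eta).
$$

*Iterating.* Add $\int\chi hu$ to both sides of (S6). The Cauchy–Schwarz and Young inequalities give
$$
\begin{aligned}
\int_{\mathcal I_j}|D|+E_j^2
&\le C\eta L^{3+d/2}(E_{j+2}+\eta)+CL^{-1/2}(E_{j+2}+\eta)^2\\
&\le CL^{-1/2}E_{j+2}^2+C\eta^2L^{d+7}.
\end{aligned}
$$
Start from $E_{2k+1}^2\le CL^d$ and apply this inequality $k$ times. Since $L^{-k/2}\le\eta^2$, we obtain
$$
\int_{\mathcal I_1}|D|+E_1^2\le C\eta^2L^{d+7}.
$$
Lemma S3, on cubes of side $1/L$ and with a high fixed order, turns this into the two stated bounds. ∎

#### Step 3: Band-limited test functions

**Lemma S7.** *If $\widehat\psi$ is smooth and compactly supported in the open unit ball, then*
$$
\xi^d\int_{|y|\le1}\psi(\xi y)\,d\nu(y)\longrightarrow\int\psi .
$$

*Proof.* Choose $\rho<1$ with $\operatorname{supp}\widehat\psi\subset B(0,\rho)$. Then $\xi^d\psi(\xi\,\cdot)=\tilde\psi*\phi$, where $\tilde\psi$ has Fourier transform $\widehat\psi(t/\xi)e^{|t|^2/2}$. Integration by parts gives, for every $m$,
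$$
|\tilde\psi(y)|\le C_m\,\xi^{d+m}\eta^{-\rho^2}(1+|y|)^{-m}.
$$
Take $L=N^\epsilon$ as in Proposition S6, and let $\nu_1$ be the restriction of $\nu-\nu_0$ to $B(0,2L)$. The function $\nu_1*\phi$ is bounded everywhere, and it equals $h+O(e^{-cL^2})$ on $B(0,L)$. Hence
$$
\Big|\xi^d\!\int\psi(\xi y)\,d\nu_1\Big|=\Big|\int\tilde\psi\,(\nu_1*\phi)\Big|
\le C\xi^{2d+1}\eta^{1-\rho^2}L^{2d+8}+C_m\xi^{d+m}\eta^{-1}L^{d-m}.
$$
The right side tends to zero if we take $\epsilon$ small and then $m$ large.

The integral of $\xi^d\psi(\xi\,\cdot)$ against $\nu_0$ on $B(0,2L)$ tends to $\int\psi$, since $Q_0\to0$ there. Its integral against $\nu$ on $1<|y|<2L$ tends to zero, by Lemma S5 and the rapid decay of $\psi$. ∎

#### Step 4: Conclusion

Let $\widehat F$ be real, even, smooth and compactly supported in $B(0,1/2)$.

*Part (i).* Apply Lemma S7 to $\psi(y)=(R^2-|y|^2)F(y)^2$. By Plancherel's identity,
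$$
(2\pi)^d\int\psi=R^2\|\widehat F\|_2^2-\|\nabla\widehat F\|_2^2 .
$$
For every $R>2\kappa_d$, this is positive for a suitable $\widehat F$. Since $\psi\le0$ outside $B(0,R)$, the measure $\nu$ charges $B(0,R/\xi)$. In the original coordinates, this radius is $R\Delta/(2\pi)$.

*Part (ii).* Proposition S6 gives $\hat q(x_0)/\gamma(x_0)=1+h(0)\to1$. Lemma S7 with $\psi=F^2$ gives
$$
\xi^d\,\nu(\{0\})\,F(0)^2\le\int F^2+o(1).
$$
As $\widehat F$ approaches the indicator of $B(0,1/2)$ in $L^2$, the ratio $\int F^2/F(0)^2$ tends to $(4\pi)^d/b_d$. The bound follows from $\widehat G(\{x_0\})=\sigma^d\gamma(x_0)\nu(\{0\})$.

*Part (iii).* Partition $J$ into cubes of side between $\sigma\xi$ and $2\sigma\xi$. Let $J'$ be one of them, with center $x_0$ and rescaled image $\tilde J$. On $\tilde J$, we have $f\to1$ and $V\to0$ uniformly. Lemma S5 gives $\int_{\tilde J}f=\nu(\tilde J)+O(\xi^{d-1})$. Therefore
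$$
\widehat G(J')=(1+o(1))\,\gamma(x_0)|J'|,\qquad \gamma=(1+o(1))\,\gamma(x_0)\ \text{ on }J'. \tag{S7}
$$
If $n(J')$ is finite, then $\widehat G(J')$ is a sum of $n(J')$ weights, each bounded by (ii). This proves the bound for $J'$, and summing proves it for $J$. ∎

### S2.3 Proof of Theorem 3.3

We keep the setup of Section S2.2, now with $d=1$. Each component mean gives a real zero of $D$ of multiplicity at least two. To count these zeros, we show that the subharmonic functions
$$
v_N(z)=\xi^{-2}\log|D(\xi z)|
$$
converge in $L^1_{\rm loc}(\mathbb C)$ to
$$
\Phi(y+\mathrm it)=\begin{cases}|t|-1,&|t|\le1,\\ (t^2-1)/2,&|t|\ge1.\end{cases}
$$
Both are invariant under complex conjugation.

#### Step 1: Upper bound

Since $\epsilon$ is arbitrary in Proposition S6, on $[-\ell^5,\ell^5]$ we have
$$
|h|+|u|+|V-Q|\le\eta^{1-o(1)},\qquad |D|\le\eta^{2-o(1)}.
$$
By (S3), $D=\zeta*\phi+(V-Q-u)*\phi+\beta$. Also, $|V-Q-u|\le C(1+|y|^3)$ on $\mathbb R$. Hence (S1) and (S4) give
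$$
|D(y+\mathrm it)|\le\eta^{1-o(1)}e^{t^2/2}\qquad(|y|\le\ell^4,\ |t|\le\ell).
$$
In the same range, $|h(y+\mathrm it)|\le Ce^{t^2/2}$. Lemma S4 now gives, for $|y|\le\ell^3$ and $0\le t\le\xi$,
$$
|D(y+\mathrm it)|\le\eta^{2-o(1)}e^{\xi t},\qquad |h(y+\mathrm it)|\le\eta^{1-o(1)}e^{\xi t}. \tag{S8}
$$
Since $\eta=e^{-\xi^2/2}$, we conclude that $v_N\le\Phi+o(1)$ locally uniformly.

#### Step 2: Lower bound outside the strip

Fix $z_*=y_*+\mathrm it_*$ with $t_*>1$. Put
$$
t=\lceil\xi t_*\rceil,\qquad s_*=\min(t_*-1,1/4),\qquad s=\xi s_* .
$$
Choose $x\in\sigma\mathbb Z$ within $\sigma$ of $x_0+\sigma\xi y_*$. By (S5), $|p(x)-p(x_0)|/\omega\to0$. Also, $\eta e^{t^2/2}$ grows like a power of $N$. Lemma S2 therefore provides $z_N$ with
$$
\operatorname{Im}z_N=t,\qquad z_N/\xi\to z_*,\qquad |A(z_N)|\ge\eta^{1+o(1)}e^{t^2/2}.
$$

We show that the entropy term cannot cancel this value. On $[-\ell^3,\ell^3]+\mathrm i[0,s]$, we have $f_0\to1$, and (S8) gives $|h|\le\eta^{1/2-o(1)}$. So $u=\log(1+h/f_0)$ extends holomorphically to this rectangle, with $|u|\le2|h|$.

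In the integral defining $u*\phi(z_N)$, move the segment $[-\ell^3,\ell^3]$ up to height $s$. The vertical sides and the real tails contribute $O(e^{-c\ell^6})$. Since $t-\xi\ge s$,
$$
|u*\phi(z_N)|\le\eta^{1-o(1)}e^{\xi s+(t-s)^2/2}+o(1)\le\eta^{1+s_*^2-o(1)}e^{t^2/2}+o(1).
$$
Now $D=A-Q*\phi-u*\phi+\beta$, and both $Q*\phi(z_N)$ and $\beta(z_N)$ tend to zero. Thus $|D(z_N)|\ge\eta^{1+o(1)}e^{t^2/2}$. With Step 1, this gives
$$
v_N(z_N/\xi)\longrightarrow\Phi(z_*). \tag{S9}
$$

#### Step 3: Identification of the limit

We use the following compactness theorem (Hörmander, 1990, Thm. 4.1.9). Consider subharmonic functions $v_N$ on a connected open set, locally uniformly bounded above. Either they tend to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along that subsequence, $\limsup v_N(z_N')\le v(z)$ whenever $z_N'\to z$.

By (S9), every subsequence of $(v_N)$ has a further subsequence with such a limit $v$. Step 1 and the sub-mean inequality give $v\le\Phi$ everywhere. By (S9) and upper semicontinuity, $v=\Phi$ on $|t|\ge1$.

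Put $\tilde v(y+\mathrm it)=v(y+\mathrm it)-(t-1)$. This function is subharmonic. It is nonpositive for $0<t\le1$ and equals $(t-1)^2/2$ for $t\ge1$.

Suppose that $\tilde v$ is not identically zero on $0<t<1$. By the maximum principle, it is negative there. Hence $\tilde v\le-c$ on the segment $|y|\le\pi/2$, $t=1/2$. Comparison with a harmonic function gives
$$
\tilde v(y+\mathrm it)\le-c\cos y\,\sinh(1-t)\qquad(|y|\le\pi/2,\ 1/2\le t\le1).
$$
The mean of $\tilde v$ on a circle of small radius $\rho$ around $\mathrm i$ is then at most $-c'\rho+\rho^2/2<0$. This contradicts $\tilde v(\mathrm i)=0$. So $v=\Phi$ almost everywhere, and $v_N\to\Phi$ in $L^1_{\rm loc}$.

#### Step 4: Conclusion

The Laplacian of $v_N$ puts mass $2\pi/\xi^2$ at each zero of $D(\xi\,\cdot)$, counted with multiplicity. These positive measures converge vaguely to the Laplacian of $\Phi$, which is
$$
2\,dy\otimes\delta_0(dt)+\mathbf 1_{|t|>1}\,dy\,dt .
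$$
Uniformly for $\rho\in[1/2,1]$, the function $D$ therefore has at most $(4\rho+o(1))\xi^2/(2\pi)$ zeros in $[-\rho\xi,\rho\xi]$. Component means are multiple zeros. So the interval $J'$ with center $x_0$ and length $2\rho\sigma\xi$ satisfies
$$
n(J')\le(1+o(1))\frac{\rho\xi^2}{\pi}=(1+o(1))\frac{|J'|}{\Delta}.
$$
Theorem 3.2(iii) gives the reverse inequality when $J'\subset\Omega_N$. Summing over a partition of $J$ proves the counting law.

By Theorem 3.2(i), every gap between consecutive means in $J$ is at most $(1+o(1))\Delta$, and these gaps sum to $|J|-O(\Delta)$. Their average is thus $(1+o(1))\Delta$. Markov's inequality, applied to their deficits from the upper bound, shows that all but $o(n(J))$ of them equal $(1+o(1))\Delta$.

The same argument applies to the weights in each $J'$. Each is at most $(1+o(1))\gamma(x_0)\Delta$ by Theorem 3.2(ii), and their average is $(1+o(1))\gamma(x_0)\Delta$ by (S7). ∎

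### S2.4 Proof of Theorem 3.1

Let $\mathcal S_0$ be a compact neighborhood of the global modes, and put $p^\star=\max p$. Along any subsequence with $\omega\ge\ell^{-2}$, we have $\tau=\infty$, and Theorem 3.2 gives (ii). We may therefore assume that $\omega\ell\to0$.

#### Step 1: A global bound on the fit

Let $q_{\max}=\max\hat q$, so that $c\le q_{\max}\le\sigma^{-d}$. Summing over balls gives $q_{\max}\le C\sigma^{-d}\sup_x\widehat G(B(x,\sigma))$. Hence some component mean $\bar x$ satisfies $\widehat G(B(\bar x,2\sigma))\ge c\sigma^dq_{\max}$. It follows that
$$
|\log\hat q(\bar x+\sigma y)-\log q_{\max}|\le C+|y|^2\qquad(y\in\mathbb R^d). \tag{S10}
$$
Consequently,
$$
\hat p_\sigma(x_1^\star)-C\omega\ell\le\Psi(x_1^\star)\le\lambda=\Psi(\bar x)\le\hat p_\sigma(\bar x)+C\omega\ell .
$$
By Lemma S1, $p*\phi_\sigma(\bar x)\to p^\star$. Thus $\bar x$ approaches the set of global modes and stays away from $\partial\mathcal S$.

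Using (S10) again, we get $\lambda=\Psi(\bar x)\le p^\star-\omega\log q_{\max}+C\omega$. Equivalently, $q_{\max}\le C\gamma(x_i^\star)$. In local coordinates at $x_0=x_i^\star$, this says that $f\le C$ everywhere.

#### Step 2: The local limit

By (S2), $\nu$ has uniformly bounded mass on unit balls. Every subsequence therefore has a further subsequence along which $\nu\to\nu_\infty$ vaguely and $f\to f_\infty=\nu_\infty*\phi$ pointwise.

We have $|V(y)|\le C|y|^2$ and $V(y)\to-y^TH_iy/(2\tau)$. The inequality $D\le0$, equations (S3)–(S4), and Fatou's lemma applied to $C-\log f$ give
$$
(\log f_\infty)*\phi(y)\ge-\frac{y^TH_iy+\operatorname{tr}H_i}{2\tau}\qquad(y\in\mathbb R^d). \tag{S11}
$$
In particular, $\nu_\infty\ne0$. Since $\gamma(x_i^\star)\ge c$, a ball of radius $O(\sigma)$ around $x_i^\star$ has $\widehat G$-mass at least $c\sigma^d$.

If $n(B(x_i^\star,r))$ stays bounded along a subsequence, then $\nu_\infty$ has finite support. The left side of (S11) is then at most $-|y|^2/2+C(1+|y|)$. Letting $y\to\infty$ along an eigenvector for $\tau_i$ gives $\tau\le\tau_i$. This proves (ii).

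#### Step 3: Collapse

Let $\tau<\tau'<\tau_i$. Take $r<r_0$ small enough that $\nabla^2p\preceq-\tau'I$ on $B(x_i^\star,r)$. By (S4) and Cauchy's estimates, on this ball,
$$
\|\nabla^2(\hat p_\sigma-p*\phi_\sigma)\|\le C\ell\,(N\sigma^{d+4})^{-1/2}\longrightarrow0 .
$$
So $\nabla^2\hat p_\sigma\to\nabla^2p$ uniformly there. By (S2)–(S4),
$$
\nabla^2\Psi\preceq\nabla^2\hat p_\sigma+\big(\omega/\sigma^2+o(1)\big)I\prec0 .
$$
Thus $\Psi$ attains its maximum $\lambda$ at most once in the ball. With Step 2, the ball contains exactly one mean $\hat\mu=x_i^\star+O(\sigma)$, of weight $w\ge c\sigma^d$.

All other means lie outside the ball. The function $\log\hat q-\log(w\phi_\sigma(\cdot-\hat\mu))$ is therefore $O(e^{-c/\sigma^2})$ on $B(x_i^\star,r/4)$, and it is $O(\sigma^{-2}(1+|x|^2))$ elsewhere. The subtracted quadratic is symmetric about $\hat\mu$, so its convolution with $\phi_\sigma$ has zero gradient there. The equation $\nabla\Psi(\hat\mu)=0$ now gives $|\nabla\hat p_\sigma(\hat\mu)|\le e^{-c/\sigma^2}$. Since $\hat p_\sigma$ is uniformly strongly concave on the ball, (i) follows. ∎

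### S2.5 Proof of Corollary 4.1

Take $\delta=a/2$, so that $\Omega_N=\mathcal S_0$ for large $N$. Part (i) combines Theorem 3.2(iii), on a fixed cube, with Proposition 2.2(iii). Part (ii) is Theorem 3.3 with $\xi^2=\frac67\log N+O(1)$.

For (iii), the proof of Theorem 3.2 uses the sample only through the bound in Lemma S1. That bound also holds for the bootstrap sample, with joint probability tending to one. Theorem 3.2(i), applied at a point of $U$, then places a mean of the refit in $U$. Markov's inequality converts this into the conditional statement. ∎
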